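# The Sample Cost of Localizing Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-location tests such as DR-ME aim to say where two interventional outcome laws differ. We ask how many more observations this takes than saying that they differ. Fix any data-generating law, and let $n$ be the sample size at which the best valid test detects its effect. Without covariates, reducing the outcome to one event is known to cost at most a factor $\log n$. With covariates the cost can be polynomial, and we determine the worst-case exponents. Testing the best prespecified or split-selected event takes $\Theta(n^{3/2})$ observations. Correctly naming an event that treatment makes more likely takes $\Theta(n^{5/4})$, a rate attained by testing first and then selecting at random. A kernel chosen without regard to the covariates can require order $n^2$ observations, wherever its locations are placed. Adapting the kernel removes the polynomial loss. The doubly robust second moment defines a random walk on outcomes, and its hitting probabilities give a kernel whose $J$ locations lie where the laws differ and need only $O(n+n\log n/J)$ observations. This rate is also sharp.

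## 1 Introduction

Evidence that a treatment changes an outcome distribution usually prompts a second question: which outcomes became more likely? An answer is a stronger statement than a global rejection, and it may need a larger study. How much larger is unclear when the analysis adjusts for covariates, since adjustment can remove much more noise from one summary of the outcome than from another.

Doubly robust kernel tests address the global question (Martinez Taboada et al., 2023; Fawkes et al., 2024), most recently with learned deep kernels (Leman et al., 2026). Zenati and Gretton (2026) address the second question with DR-ME, a causal version of the finite-location tests of Chwialkowski et al. (2015) and Jitkrittum et al. (2016). They select a few outcome locations on one split and test the corresponding kernel features on another. Their efficiency theorem concerns the selected features. It does not say how much evidence is lost by restricting attention to them.

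The closest results concern quantization without covariates. If two distributions can be distinguished from $n$ observations, they can be distinguished from $O(n+n\log n/J)$ observations reduced to $J$ bins, and this is sharp (Bhatt et al., 2021; Pensia et al., 2024; see also Kazemi et al., 2025). These arguments threshold a likelihood ratio. In the causal problem the null constrains only two marginal laws, and the best feature need not be a function of their likelihood ratio.

We compare each task with the best valid global test for the same data-generating law. If that test needs $n$ observations, the worst-case costs are as follows. Every entry has matching upper and lower bounds.

| Task | Sample size | Result |
|---|---|---|
| Test $J$ locations, with a kernel chosen from the interventional laws alone | $n^2$ | Theorem 3.3 |
| Test the best partition into $J$ bins | $n+n^{3/2}/J$ | Theorem 4.1 |
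| Name an event made more likely, by selecting and then testing | $n^{3/2}$ | Corollary 4.2 |
| Name such an event, by any valid rule | $n^{5/4}$ | Theorem 4.3 |
| Test $J$ affected locations, with a hitting kernel | $n+n\log n/J$ | Theorem 3.2 |

Several ingredients have precedents. The form of the doubly robust score that we use is familiar in covariate adjustment (Wu and Gagnon-Bartsch, 2018), and Kübler et al. (2022) relate witness power to least squares. Our decomposition into hitting probabilities is a signed, two-obstacle relative of the representations of El Karoui and Föllmer (2005) and Föllmer and Knispel (2007). We also use the level-set argument behind Cheeger's inequality (Lawler and Sokal, 1988) and chi-square bounds for mixtures (Ingster and Suslina, 2003). Goeman and Solari (2024) showed that conditioning on selection, as in Fithian et al. (2014), can lose power. The gap between $n^{3/2}$ and $n^{5/4}$ is a polynomial instance of that loss.

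The paper makes three contributions. First, it characterizes the sample size needed to reject any finite-location null. Second, it constructs kernels whose locations lie in the affected set and which lose only a logarithm, and shows that such kernels must adapt to the covariates. Third, it finds the cost of testing or naming events. Sections 2, 3 and 4 treat these in order, and the appendix contains the proofs.

## 2 Finite-location nulls and their sample complexity

**Model.** We observe independent copies of $Z=(X,A,Y)$, where $A\in\{0,1\}$ and $X,Y$ take values in standard Borel spaces. Fix a propensity $\pi_a(x)=\pi(a\mid x)\ge\varepsilon$, and let $\mathcal M$ be the set of all laws with this propensity. For $Q\in\mathcal M$, let $Q_{x,a}$ be the law of $Y$ given $X=x,A=a$. Under consistency and conditional exchangeability, the difference of the interventional laws is the signed measure
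$$
\mu_Q=\int (Q_{x,1}-Q_{x,0})\,Q_X(dx).
$$
Fix an alternative $P\in\mathcal M$ with $\mu:=\mu_P\neq0$. A *feature* is a bounded measurable function $f$ of the outcome, and $\operatorname{osc}f=\sup f-\inf f$. Constants hidden by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$.

**Sample complexity.** For a linear space $\mathcal F$ of features, let $n(\mathcal F)$ be the least sample size at which some test has power at least $0.8$ under $P$ and level $0.05$ over
$$
\{Q\in\mathcal M:\ \mu_Q(f)=0\text{ for all }f\in\mathcal F\}.
$$
Taking all features gives the global null, whose sample complexity we call $n^\star$. For a bounded kernel $k$ and locations $V=(v_1,\dots,v_J)$, the space $\mathcal F_V=\operatorname{span}\{k(v_j,\cdot)\}$ gives the finite-location null of Zenati and Gretton. In all cases $n(\mathcal F)\ge n^\star$.

**Doubly robust features.** The oracle doubly robust score of $f$ is
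$$
z_f(Z)=\sum_{a=0}^1(2a-1)\Big[\frac{\mathbf 1\{A=a\}}{\pi_a(X)}\{f(Y)-P_{X,a}f\}+P_{X,a}f\Big].
$$
Write $\mathcal E(f,f')=\mathbb E_P[z_fz_{f'}]$ and $\mathcal E(f)=\mathcal E(f,f)$.

**Proposition 2.1 (The second moment is a Dirichlet form).** *We have $|z_f|\le\operatorname{osc}(f)/\varepsilon$, and $\mathbb E_Qz_f=\mu_Q(f)$ for all $Q\in\mathcal M$. With $H_x=\pi_0(x)P_{x,1}+\pi_1(x)P_{x,0}$,*
$$
\mathcal E(f)=\frac12\iint\{f(y)-f(y')\}^2\,W(dy,dy'),\qquad
W=\int\frac{H_x\otimes H_x}{\pi_0(x)\pi_1(x)}\,P_X(dx).
$$
*The measure $W$ is symmetric and has mass at most $2/\varepsilon$.*

Thus two outcomes are linked when they can occur at the same covariate value, and a feature has little noise when it changes little along these links. Define
$$
\Psi(f)=2\mu(f)-\mathcal E(f),\qquad
I(\mathcal F)=\sup\{\Psi(f):f\in\mathcal F,\ \operatorname{osc}f\le1\},
$$
and write $I$ when $\mathcal F$ contains all features. Since $\Psi(f)=1-\mathbb E_P(1-z_f)^2$, we have $\Psi\le1$.

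**Theorem 2.2 (Finite-sample power criterion).** *Let $\mathcal F$ be finite-dimensional or contain all features. For a universal constant $C$,*
$$
\frac{\varepsilon}{4I(\mathcal F)}\le n(\mathcal F)\le\frac{C}{\varepsilon I(\mathcal F)}.
$$

Appendix A proves both statements. The upper bound uses the one-coordinate DR-ME statistic, with a ridge inversely proportional to the sample size.

The criterion is a finite-sample version of the local-power criterion $\Lambda_V=\mu_V^\top\Sigma_V^{-1}\mu_V$ of Zenati and Gretton, where $\mu_V$ and $\Sigma_V$ are the mean and covariance of $(z_{k(v_j,\cdot)})_j$. Indeed, without the oscillation constraint, the supremum of $\Psi$ over $\mathcal F_V$ is $\Lambda_V/(1+\Lambda_V)$.

**Remark 2.3 (What is being compared).** All procedures, including the global benchmark, may be tuned to $P$, but they must be valid throughout $\mathcal M$. The upper bounds therefore concern the best choice of features with oracle nuisances, and do not include the cost of learning either. The lower bounds hold however much auxiliary data is available.

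## 3 Hitting kernels and the geometry of localization

Let $D$ be the marginal of $W$, and write $W(dy,dy')=D(dy)T(y,dy')$. The Markov kernel $T$ defines a reversible random walk on outcomes. Since $D=\int(P_{x,1}/\pi_1+P_{x,0}/\pi_0)\,dP_X$, the density $g=d\mu/dD$ has a version with $|g|\le1$. Treatment adds mass on $G^+=\{g>0\}$ and removes mass on $G^-=\{g<0\}$. We call $G^+\cup G^-$ the *affected set*.

For disjoint sets $S^+,S^-$, the *hitting coordinate* $e(y)$ is the probability that the walk started at $y$ enters $S^+$ without having entered $S^-$. Time zero is included, so $e=1$ on $S^+$ and $e=0$ on $S^-$. For nested pairs $S_1^\pm\supset\dots\supset S_J^\pm$ with coordinates $e_1,\dots,e_J$, the *hitting kernel* is
$$
k(y,y')=\sum_{j=1}^Je_j(y)e_j(y').
$$

**Theorem 3.1 (Decomposition of the evidence).** *There are pairs $(S_t^+,S_t^-)_{t\ge0}$, decreasing in $t$ from $S_0^\pm=G^\pm$, and a finite measure $\omega$ on $(0,\infty)$, such that the hitting coordinates $e_t$ satisfy*
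$$
\mathcal E(e_t,e_{t'})=\omega\big((t\vee t',\infty)\big),\qquad
\mu(e_t)=\int_{(t,\infty)}s\,\omega(ds),
$$
*and*
$$
\sup_{\operatorname{osc}f\le t}\Psi(f)=\int\{s^2-(s-t)_+^2\}\,\omega(ds).
$$

The theorem ranks the affected outcomes by how long they remain in $S_t^\pm$. The coordinates $e_t$ have the same signal and second moments as the threshold indicators of a scalar score, and the last identity shows that they account for all the available evidence. The ranking therefore takes over the role that the likelihood ratio plays without covariates.

**Theorem 3.2 (Affected locations cost a logarithm).** *For every $P$ and $J\ge1$, there are a hitting kernel with $S_j^\pm\subset G^\pm$ and locations $V\in(G^+\cup G^-)^J$ such that*
$$
I(\mathcal F_V)\ge\frac I4\min\Big\{1,\frac{J}{\log_2(8/I)}\Big\},
\qquad
n(\mathcal F_V)\lesssim n^\star+\frac{n^\star\log(2n^\star)}J .
$$
*There are laws with arbitrarily large $n^\star$ for which every hitting kernel built from $J$ nested pairs needs this order of sample size.*

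The bound does not depend on the size or dimension of either space. Although the coordinates are anchored in the affected set, they extend to unaffected outcomes in a way dictated by the covariates. The next result shows that this extension is necessary.

**Theorem 3.3 (Kernels that ignore the covariates).** *For every $P$, $n(\operatorname{span}\mathbf 1_{G^+})\lesssim(n^\star)^2$.*

*Conversely, fix $J\ge1$ and $0<\eta\le1/4$. There are two laws on a finite outcome space such that, for every kernel $k$, some trial with $\pi\equiv1/2$ has these interventional laws and satisfies*
$$
n^\star\asymp\eta^{-1},\qquad \min_{V\in\mathcal Y^J}n(\mathcal F_V)\gtrsim\eta^{-2}.
$$
*In the same trial, the space of all features vanishing outside the affected set has $n(\mathcal F)\gtrsim\eta^{-2}$.*

Appendix B proves the three theorems. In Theorem 3.3 the kernel may be chosen with knowledge of both interventional laws, and the locations with knowledge of the entire trial. Learning locations therefore cannot replace adapting the kernel.

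## 4 Testing and naming events

A positive effect on a hitting coordinate implies that some level set $\{e>t\}$ gains probability, but it does not say which. We now ask for a statement about specific events.

The extremal example is the *ladder trial*, in which a follow-up score is within one step of a baseline score. Let $X$ be uniform on $\{1,\dots,m\}$, let $\pi\equiv1/2$, and let $\mathcal Y=\{0,\dots,m\}$. Given $X=i$ and $A=a$, set
$$
Y=i\ \text{ with probability }\ \frac{1+(2a-1)\theta_i}2,\qquad Y=i-1\ \text{ otherwise},
\tag{1}
$$
with $\theta_i=1/m$ for all $i$.

**Theorem 4.1 (The cost of binning).** *For every $P$ and $J\ge2$, some partition into at most $J$ bins has indicators spanning a space $\mathcal F$ with*
$$
n(\mathcal F)\lesssim n^\star+(n^\star)^{3/2}/J .
$$
*In the ladder trial, $n^\star\asymp m^2$ and every partition into $J$ bins needs this order of sample size.*

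Preserving a constant fraction of the evidence can thus require order $\sqrt{n^\star}$ bins, compared with order $\log n^\star$ without covariates.

A *reporting rule* either abstains or outputs an event $\hat S$, claiming that treatment makes it more likely. It is *valid* if
$$
\Pr\nolimits_Q\{\text{it outputs some }\hat S\text{ with }\mu_Q(\hat S)\le0\}\le0.05
\qquad\text{for all }Q\in\mathcal M .
$$
It *succeeds* if it outputs an event with probability at least $0.8$ under $P$. A *split-sample rule* selects $\hat S$ using independent data, and outputs it if a test of $\mu_Q(\hat S)\le0$ with conditional level $0.05$ rejects.

**Corollary 4.2 (Selecting and then testing).** *For every $P$, some split-sample rule succeeds with a test sample of size $\lesssim(n^\star)^{3/2}$. In the ladder trial every successful split-sample rule needs a test sample of size $\gtrsim(n^\star)^{3/2}$, whatever the size of its training sample.*

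Unrestricted rules do polynomially better, although they cannot match the global test.

**Theorem 4.3 (The cost of naming an event).** *For every $P$, some valid reporting rule succeeds with $\lesssim(n^\star)^{5/4}$ observations. In the ladder trial with $m$ large, every valid successful rule needs $\gtrsim(n^\star)^{5/4}$ observations.*

Appendix C proves these results. The optimal rule uses the level sets of the best bounded feature. A quadratic statistic verifies that most of them gain probability, even when no single one is significant. The rule then outputs one of them at random. The lower bound covers arbitrary data-dependent events, including those that are not intervals.

**Remark 4.4 (Conditional and marginal validity).** The guarantee in Theorem 4.3 averages over the event that is output. Corollary 4.2 shows that requiring validity conditional on a previously selected event raises the exponent from $5/4$ to $3/2$.

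## 5 Discussion

Covariate adjustment can make a distributional effect polynomially easier to detect than to describe by events. The reason is that adjustment removes most of the noise from a feature that varies slowly among outcomes sharing a covariate value, while the indicator of an event must jump. Hitting coordinates avoid the jump and keep their locations in the affected set. This gives a reason to prefer graded kernel features to bins that is specific to adjusted analyses.

Two questions remain open. The first is the training cost of learning the hitting kernel or the level sets, under structural assumptions on the conditional outcome laws. The second is the sharp dependence on overlap, which we have treated as fixed.

# Appendix

**Organization.** Appendices A, B and C prove the results of Sections 2, 3 and 4. Appendix A uses Lemma B.1, which relies only on Proposition 2.1. Throughout, $N$ denotes a sample size.

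## A Proofs for Section 2

### A.1 Proof of Proposition 2.1

Substituting the two values of $A$ gives
$$
z_f=\frac{2A-1}{\pi_A(X)}\{f(Y)-H_Xf\}.
$$
This proves the bound on $|z_f|$. Under any $Q\in\mathcal M$ the first factor has conditional mean zero given $X$, so $\mathbb E_Qz_f=\mu_Q(f)$. Also,
$$
\mathbb E_P[z_f^2\mid X]=\sum_a\frac{P_{X,a}(f-H_Xf)^2}{\pi_a(X)}
=\frac{\operatorname{Var}_{H_X}(f)}{\pi_0(X)\pi_1(X)}.
$$
Write the variance as half the mean squared difference of two independent draws, and use $\pi_0\pi_1\ge\varepsilon/2$. ∎

### A.2 Proof of Theorem 2.2

Put $\iota=I(\mathcal F)$. If $\iota=0$, then $\mu$ vanishes on $\mathcal F$ and $n(\mathcal F)=\infty$. Assume $\iota>0$.

**Upper bound.** Choose $f\in\mathcal F$ with $\operatorname{osc}f\le1$ and $\Psi(f)\ge\iota/2$. Then $\mu(f)\ge\iota/4$ and $\mathcal E(f)\le2\mu(f)$. Let $\bar z$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $z_f$.

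The variable $z_f$ lies in an interval of length $2/\varepsilon$. Apply the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) in both directions. Under any $Q\in\mathcal M$, with probability at least $0.95$,
$$
|\bar z-\mu_Q(f)|\le\sqrt{\frac{2\hat\sigma^2\log80}N}+\frac{14\log80}{3\varepsilon(N-1)}.
$$
For $N\ge2$ and $\gamma_N=200/(\varepsilon^2N)$, this implies $N(\bar z-\mu_Q(f))^2\le18(\hat\sigma^2+\gamma_N)$. Hence the test that rejects when
$$
\bar z>0\quad\text{and}\quad N\bar z^2/(\hat\sigma^2+\gamma_N)>18
\tag{2}
$$
has level $0.05$ whenever $\mu_Q(f)\le0$.

Under $P$, the Chebyshev and Markov inequalities give $\bar z\ge\mu(f)/2$ and $\hat\sigma^2\le20\mu(f)$ with probability at least $0.9-8/(N\mu(f))$. If $\varepsilon N\mu(f)$ exceeds a universal constant, this probability is at least $0.8$ and these inequalities imply (2).

**Lower bound.** We construct a null law close to $P$. Let $u$ maximize $\Psi$ over $\{f\in\mathcal F:\operatorname{osc}f\le\varepsilon\}$. A maximizer exists by compactness modulo constants in finite dimension, and by Lemma B.1 for the space of all features.

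Put $r(f)=\mu(f)-\mathcal E(u,f)$. First-order optimality gives $r(f)\le r(u)$ for every feasible $f$, so $r(u)\ge0$. Since $2r(u)+\mathcal E(u)=\Psi(u)\le\iota$, setting $t=\iota/\varepsilon$ yields
$$
\mathcal E(u)\le\iota,\qquad 0\le\mu(u)\le\iota,\qquad |r(f)|\le\tfrac t2\operatorname{osc}f\quad(f\in\mathcal F).
$$

There are probability measures $\nu_0,\nu_1$ with $r=t(\nu_0-\nu_1)$ on $\mathcal F$. For the space of all features, $r$ is a signed measure whose two Jordan parts have equal mass at most $t/2$, and we add a common measure to both. In finite dimension, the restrictions of differences of probability measures form a symmetric convex set $K$ with support function $\operatorname{osc}$. Thus $2r/t\in\overline K$. Since zero is in the relative interior of $K$, we get $r/t\in K$.

Let $Q'\in\mathcal M$ have covariate law $P_X$ and outcome law $\nu_a$ in arm $a$. Define
$$
\tilde Q=(1-z_u)P+tQ'.
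$$
This measure is nonnegative because $|z_u|\le1$, and its mass lies in $[t,1+t]$. Its normalization $Q$ belongs to $\mathcal M$, because $\mathbb E_P[z_u\mid X,A]$ does not depend on $A$. For $f\in\mathcal F$,
$$
\int z_f\,d\tilde Q=r(f)+t(\nu_1-\nu_0)(f)=0,
$$
so $Q$ is a null law.

Since $\sqrt{1-z}\ge1-z/2-z^2/2$ on $[-1,1]$ and $\varepsilon\le1/2$, the Hellinger affinity satisfies
$$
\int\sqrt{dP\,dQ}\ge\frac{1-\iota}{\sqrt{1+t}}\ge1-\frac\iota\varepsilon .
$$
Therefore $\mathrm{TV}(P^{N},Q^{N})^2\le2N\iota/\varepsilon$. The required test needs total variation at least $3/4$, so $N\ge\varepsilon/(4\iota)$. ∎

## B Proofs for Section 3

### B.1 An obstacle problem

By the symmetry of $W$, we have $\mathcal E(f,f')=\int f\,(f'-Tf')\,dD$.

**Lemma B.1.** *For $t\ge0$ there are measurable functions $u_t$ satisfying*
$$
u_t=\min\{t,(g+Tu_t)_+\},\qquad 0\le u_{t'}-u_t\le t'-t\quad(t\le t').
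$$
*Each $u_t$ maximizes $\Psi$ subject to $\operatorname{osc}f\le t$.*

*Proof.* Iterate the monotone map $f\mapsto\min\{t,(g+Tf)_+\}$ from zero. The iterates increase to a fixed point $u_t$. The two-sided comparison holds at each iteration by induction, and hence in the limit.

Define
$$
r_t=g+Tu_t-u_t,\qquad S_t^+=\{g+Tu_t>t\},\qquad S_t^-=\{g+Tu_t<0\}.
$$
Then $r_t>0$ exactly on $S_t^+$, where $u_t=t$. Likewise $r_t<0$ exactly on $S_t^-$, where $u_t=0$. Moreover,
$$
\mu(f)-\mathcal E(u_t,f)=\int fr_t\,dD.
\tag{3}
$$
For $0\le f\le t$ it follows that
$$
\Psi(f)-\Psi(u_t)=2\int(f-u_t)r_t\,dD-\mathcal E(f-u_t)\le0.
$$
Adding a constant to $f$ does not change $\Psi$, which completes the proof. ∎

### B.2 Proof of Theorem 3.1

Use the sets of Lemma B.1. The comparison in that lemma shows that they decrease in $t$, and that $S_{t'}^\pm\uparrow S_t^\pm$ as $t'\downarrow t$. Clearly $S_0^\pm=G^\pm$. Put
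$$
c(t)=\mathcal E(e_t),\qquad b(t)=\int(r_t)_+\,dD,\qquad F(t)=\Psi(u_t).
$$

The function $e_t-Te_t$ is nonnegative on $S_t^+$, nonpositive on $S_t^-$, and zero elsewhere. Its integral over $S_t^+$ is $c(t)$. Hence
$$
\mathcal E(f,e_t)\le a\,c(t)\quad\text{for }0\le f\le a,
\tag{4}
$$
with equality if $f=a$ on $S_t^+$ and $f=0$ on $S_t^-$. The equality case and (3) give, for $t\le t'$,
$$
\mathcal E(e_t,e_{t'})=c(t'),\qquad \mu(e_t)=t\,c(t)+b(t).
\tag{5}
$$

Let $t<t'$ and $w=u_{t'}-u_t$. Then $0\le w\le t'-t$, with the upper value attained on $S_{t'}^+$ and the lower value on $S_{t'}^-$. By (3) and (4),
$$
b(t)-b(t')=\int(r_t-r_{t'})e_t\,dD=\mathcal E(w,e_t)\le(t'-t)c(t),
$$
$$
(t'-t)c(t')=\mathcal E(w,e_{t'})=\int(r_t-r_{t'})e_{t'}\,dD\le b(t)-b(t').
$$
Thus $c$ is nonincreasing and $b(t)-b(t')=\int_t^{t'}c$. Similarly,
$$
F(t')-F(t)=2\int wr_t\,dD-\mathcal E(w)=2\int wr_{t'}\,dD+\mathcal E(w)
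$$
lies between $2(t'-t)b(t')$ and $2(t'-t)b(t)$. Hence $F(t)=2\int_0^tb$. Since $F\le1$, we get $b(t)\to0$ as $t\to\infty$. Therefore $b(t)=\int_t^\infty c$ and $c(t)\to0$.

The first point at which a path enters $S_t^+\cup S_t^-$ belongs to $S_{t'}^+\cup S_{t'}^-$ once $t'$ is close enough to $t$. Thus $e_{t'}\to e_t$ pointwise as $t'\downarrow t$, and $c$ is right-continuous. Define $\omega$ by $\omega((t,\infty))=c(t)$. Then $b(t)=\int(s-t)_+\,d\omega$. Substituting this into (5) and into $F(t)=2\int_0^tb$ proves the theorem. ∎

### B.3 Proof of Theorem 3.2

Theorem 3.1 reduces the upper bound to a dyadic argument of the kind used by Bhatt et al. (2021) and Pensia et al. (2024). The lower-bound example is a continuous version of their multiscale constructions.

**Upper bound.** For $0=t_0<t_1<\dots<t_J\le1$, put
$$
f=\sum_j(t_j-t_{j-1})e_{t_j},\qquad q(s)=\sum_j(t_j-t_{j-1})\mathbf 1\{s>t_j\}.
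$$
Then $0\le f\le1$ and $0\le q(s)\le s$. By Theorem 3.1,
$$
\Psi(f)=\int q(s)\{2s-q(s)\}\,d\omega\ge\int s\,q(s)\,d\omega .
$$

We have $I=\int\phi\,d\omega$ with $\phi(s)=s^2-(s-1)_+^2$, and $\int s\,d\omega=\mu(e_0)\le1$. Let $L=\lceil\log_2(2/I)\rceil$. The interval $(0,2^{-L}]$ contributes at most $I/2$ to $\int\phi\,d\omega$.

Divide the rest into the $L+1$ blocks $(1,\infty)$ and $(2^{-l},2^{1-l}]$ for $1\le l\le L$. On a block with left endpoint $t$, we have $\phi(s)\le2ts$. Take as thresholds the left endpoints of the $\min(J,L+1)$ blocks that contribute most, repeating a pair if $J>L+1$. This gives
$$
\Psi(f)\ge\frac I4\min\Big\{1,\frac J{L+1}\Big\},\qquad L+1\le\log_2(8/I).
$$

It remains to choose the locations. Let $\mathbf e=(e_{t_j})_j$. By the strong Markov property, every vector $\mathbf e(y)$ lies in the span of $\{\mathbf e(v):v\in S_{t_1}^+\cup S_{t_1}^-\}$. Choose $v_1,\dots,v_J$ in this set whose vectors span that space. Since $k(v,\cdot)=\mathbf e(v)^\top\mathbf e(\cdot)$, we obtain $\mathcal F_V=\operatorname{span}\{e_{t_j}\}$. Theorem 2.2 now gives the sample-size bound.

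**Lower bound.** Take $X$ constant and $\pi\equiv1/2$. Let $\lambda$ be uniform on $[-1,1]$, and let the two arms have laws $(1\pm\psi)\lambda$, where
$$
\psi(y)=\operatorname{sign}(y)\min\{1,\sqrt{\kappa/|y|}\},\qquad 0<\kappa<1.
$$
For centered $f$, we have $\Psi(f)=4\int(\psi f-f^2)\,d\lambda$. Thus $I=\int\psi^2d\lambda=\kappa\log(e/\kappa)$, attained at $f=\psi/2$.

Here $T(y,\cdot)=\lambda$, so the coordinates of $J$ nested pairs are constant on the cells of a partition with at most $2J+1$ cells. Each cell $B$ contributes at most $(\int_B\psi\,d\lambda)^2/\lambda(B)$ to $\Psi$. This is at most $4\kappa$, because
$$
\int_B|\psi|\,d\lambda\le\int_0^{\lambda(B)}\sqrt{\kappa/y}\,dy=2\sqrt{\kappa\lambda(B)}.
$$
Theorem 2.2 gives $n(\mathcal F_V)\gtrsim1/(\kappa J)\gtrsim n^\star\log(2n^\star)/J$. Also $n(\mathcal F_V)\ge n^\star$, and $n^\star\to\infty$ as $\kappa\to0$. ∎

### B.4 Proof of Theorem 3.3

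**Upper bound.** Let $d=\mu(G^+)$. Then $I\le2d$ and $\mathcal E(\mathbf 1_{G^+})\le1/\varepsilon$. Hence $\Psi(\varepsilon d\,\mathbf 1_{G^+})\ge\varepsilon d^2\ge\varepsilon I^2/4$, and Theorem 2.2 applies.

**Lower bound.** Let $M$ be even, let $\mathcal Y=\{+,-\}\cup[M]$, and let $R\subset[M]$ have size $M/2$. Take two equally likely strata. In the first, both arms have law $\frac12\delta_++\frac12\mathrm{Unif}(R)$. In the second, the control law is $\frac12\delta_-+\frac12\mathrm{Unif}([M]\setminus R)$, and treatment adds $2\eta(\delta_+-\delta_-)$.

The interventional laws do not depend on $R$, and $\mu=\eta(\delta_+-\delta_-)$. The feature $f=\mathbf 1_{R\cup\{+\}}$ has $\mathcal E(f)\le2\eta$. Hence $\eta/2\le\Psi(f/2)\le I\le2\eta$, and $n^\star\asymp1/\eta$.

For an arbitrary $f$, put $d=f(+)-f(-)$. If $d=0$, then $\Psi(f)\le0$. Otherwise let
$$
R_f=\{y\in[M]:(f(y)-f(-))/d>1/2\}.
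$$
Keeping only the links between $\{+,-\}$ and $[M]$ in Proposition 2.1 gives
$$
\mathcal E(f)\ge\frac1{2M}\sum_{y\in[M]}\{f(y)-f(-)-d\,\mathbf 1_R(y)\}^2\ge\frac{d^2\,|R_f\triangle R|}{8M}.
$$
If $|R_f\triangle R|\ge M/8$, it follows that $\Psi(f)\le2\eta d-d^2/64\le64\eta^2$. This condition holds for features vanishing on $[M]$, since $R_f$ is then empty or all of $[M]$.

Now fix a kernel. For each $V$, the sets $R_f$ with $f\in\mathcal F_V$ are positivity sets of a linear space of dimension at most $J+1$. By the Sauer–Shelah lemma there are at most $(M+1)^{J+1}$ of them. Over all $V$, there are therefore at most $(M+2)^{2J+1}$ such sets.

Each of these sets is within Hamming distance $M/8$ of at most $2^{0.55M}$ subsets of $[M]$. There are at least $2^M/(M+1)$ choices of $R$. For $M$ large in terms of $J$ alone, some $R$ is at distance at least $M/8$ from all of them. For this $R$, we have $I(\mathcal F_V)\le64\eta^2$ for every $V$, and Theorem 2.2 completes the proof. ∎

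## C Proofs for Section 4

Let $u=u_1$ be the maximizer from Lemma B.1, and put $\beta=\mu(u)$. By (3), $\beta-\mathcal E(u)=b(1)\ge0$. Together with $I=2\beta-\mathcal E(u)$ and Cauchy–Schwarz, this gives
$$
\mathcal E(u)\le\beta,\qquad \frac I2\le\beta\le I,\qquad
\frac12\iint|u(y)-u(y')|\,dW\le\sqrt{\beta/\varepsilon}.
\tag{6}
$$
In particular, $n^\star\asymp1/\beta$.

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

**Upper bound.** Let $K=J-1$, let $\upsilon$ be uniform on $[0,1)$, and set $f=\lfloor Ku+\upsilon\rfloor/K$. This feature takes at most $J$ values in $[0,1]$, and its mean over $\upsilon$ is $u$.

The variable $K\{f(y)-f(y')\}$ takes only the integer values adjacent to its mean, so its variance is at most $K|u(y)-u(y')|$. By (6),
$$
\mathbb E_\upsilon\,\mathcal E(f)\le\frac\beta s,\qquad\text{where}\quad \frac1s=1+\frac1{K\sqrt{\varepsilon\beta}}.
$$
Thus $\mathbb E_\upsilon\Psi(sf)\ge s\beta$. For some $\upsilon$, the bins on which $f$ is constant therefore satisfy
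$$
\frac1{I(\mathcal F)}\le\frac1\beta+\frac1{K\sqrt\varepsilon\,\beta^{3/2}},
$$
and Theorem 2.2 applies.

**Lower bound.** Write $\nabla_if=f(i)-f(i-1)$. For the law (1) with any parameter $\theta$,
$$
\mu_\theta(f)=\frac1m\sum_i\theta_i\nabla_if,\qquad \mathcal E(f)=\frac1m\sum_i(\nabla_if)^2.
\tag{7}
$$
At $\theta_i=1/m$ this gives $I=m^{-2}$, attained by $f(y)=y/m$.

Suppose $f$ takes at most $J$ values, and let $d=f(m)-f(0)$. These values divide the interval between $f(0)$ and $f(m)$ into at most $J-1$ gaps, and every gap is crossed by some step. Hence $\sum_i(\nabla_if)^2$ is at least the sum of the squared gaps, which is at least $d^2/J$. It follows that
$$
\Psi(f)\le\frac{2d}{m^2}-\frac{d^2}{mJ}\le\frac J{m^3}.
$$
Theorem 2.2 and $n(\mathcal F)\ge n^\star$ complete the proof of Theorem 4.1.

**Split-sample rules.** For $J=2$ the feature $f$ in the upper bound is an indicator with $\mu(f)>0$, and the one-sided test (2) gives the required rule. Conversely, if a split-sample rule succeeds, then some realization of its training stage has conditional power at least $0.8$. The corresponding event $S$ is fixed, and the test has level $0.05$ when $\mu_Q(S)=0$. The lower bound with $J=2$ applies. ∎

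### C.2 Proof of Theorem 4.3: upper bound

**Level sets.** For $0<t<1$, let $L_t=\{u>t\}$ and $j(t)=\mu(L_t)$. Then $\int_0^1j=\beta$. Since $r_1\ge0$ on $L_t$, equation (3) gives
$$
j(t)\ge\mathcal E(u,\mathbf 1_{L_t})
=\frac12\iint|u(y)-u(y')|\,|\mathbf 1_{L_t}(y)-\mathbf 1_{L_t}(y')|\,dW.
\tag{8}
$$
Put $\Theta=\{t:j(t)\ge\beta/2\}$ and $\beta'=\int_\Theta j\ge\beta/2$. Let $\rho(dt)=\mathbf 1_\Theta(t)j(t)\,dt/\beta'$, a probability measure.

Each observation defines an element of $L^2(\rho)$,
$$
\zeta(t)=\frac{z_{\mathbf 1_{L_t}}(Z)}{j(t)}-1,\qquad \|\zeta\|\le B:=\frac3{\varepsilon\beta}.
$$
For $Q\in\mathcal M$, write $d_Q=\mathbb E_Q\zeta$, $\Gamma_Q=\mathbb E_Q[\zeta\otimes\zeta]$ and $h_Q=\|\Gamma_Q\|_{\mathrm{HS}}$. Then $d_Q(t)=\mu_Q(L_t)/j(t)-1$, and $d_P=0$.

**Covariance under $P$.** By (6),
$$
\operatorname{tr}\Gamma_P\le\frac4{\beta^2}\int_0^1\mathcal E(\mathbf 1_{L_t})\,dt
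=\frac2{\beta^2}\iint|u(y)-u(y')|\,dW\le\frac{4}{\sqrt\varepsilon\,\beta^{3/2}}.
$$

For $\varphi\in L^2(\rho)$, let $f=\int_\Theta\varphi(t)\mathbf 1_{L_t}\,dt$, so that $\langle\zeta+1,\varphi\rangle=z_f/\beta'$. Cauchy–Schwarz gives
$$
\{f(y)-f(y')\}^2\le|u(y)-u(y')|\int_\Theta\varphi(t)^2\,|\mathbf 1_{L_t}(y)-\mathbf 1_{L_t}(y')|\,dt.
$$
By (8), $\mathcal E(f)\le\int_\Theta\varphi^2j=\beta'\|\varphi\|^2$. Hence $\|\Gamma_P\|_{\mathrm{op}}\le1/\beta'\le2/\beta$, and
$$
h_P^2\le\|\Gamma_P\|_{\mathrm{op}}\operatorname{tr}\Gamma_P\lesssim\beta^{-5/2}.
$$

**The rule.** Take $N=\lceil C\beta^{-5/4}\rceil$, with $C$ large in terms of $\varepsilon$, and let $c_0=10^{-5}$. Compute
$$
\hat\Gamma=\frac1N\sum_i\zeta_i\otimes\zeta_i,\qquad
U=\frac1{N(N-1)}\sum_{i\ne l}\langle\zeta_i,\zeta_l\rangle.
$$
If $\|\hat\Gamma\|_{\mathrm{HS}}\le c_0N$ and $U\le1/40$, draw $t\sim\rho$ independently and output $L_t$. Otherwise abstain.

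We have $\mathbb E_QU=\|d_Q\|^2$, and the variance formula for U-statistics gives
$$
\operatorname{Var}_QU\le\frac{4h_Q\|d_Q\|^2}N+\frac{4h_Q^2}{N^2}.
\tag{9}
$$

**Validity.** Fix $Q\in\mathcal M$ and consider three cases.

1. Suppose $\|d_Q\|^2\le1/20$. A wrong output $L_t$ has $d_Q(t)^2\ge1$, and such $t$ have $\rho$-probability at most $1/20$.

2. Suppose $h_Q\ge2c_0N$. We have $\|\hat\Gamma\|_{\mathrm{HS}}\ge N^{-1}\sum_i\langle\zeta_i,\Gamma_Q\zeta_i\rangle/h_Q$. The summands lie in $[0,B^2]$ and have mean $h_Q$. By Chebyshev's inequality, the first check passes with probability at most $4B^2/(Nh_Q)\le2B^2/(c_0N^2)$. This is below $0.05$ for large $C$.

3. Suppose $\|d_Q\|^2>1/20$ and $h_Q<2c_0N$. By (9), the second check passes with probability at most $4\operatorname{Var}_Q(U)/\|d_Q\|^4\le640c_0+25600c_0^2<0.05$.

**Success.** Under $P$,
$$
\mathbb E\|\hat\Gamma\|_{\mathrm{HS}}^2\le h_P^2+\frac{B^2\operatorname{tr}\Gamma_P}N,\qquad \mathbb EU^2\le\frac{4h_P^2}{N^2}.
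$$
The probability of abstaining is therefore $\lesssim\beta^{-5/2}N^{-2}+\beta^{-7/2}N^{-3}$. Since $\beta\le1$, this is below $0.2$ for large $C$. ∎

### C.3 Proof of Theorem 4.3: lower bound

Suppose a valid rule succeeds in the ladder trial with $N\le cm^{5/2}$, where $c\le1$ is a small constant. We construct a mixture of nearby trials under which it errs too often. The size of the perturbation is matched to the number of boundary points of the reported event.

**Choice of scale.** Let $k(S)=\#\{i:\nabla_i\mathbf 1_S\ne0\}$. For some $k_0\in\{1,m^{1/3},m^{2/3}\}$, the event
$$
E=\{\text{the rule outputs }\hat S,\text{ and either }k(\hat S)=0\text{ or }k_0\le k(\hat S)\le k_0m^{1/3}\}
$$
has $P$-probability at least $0.8/3$.

Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and use the law (1) with
$$
\theta_i=\frac1m+\alpha\xi_i,\qquad \alpha=\frac4{m\sqrt{k_0}}.
$$
Write $\bar Q$ for the resulting mixture law of the $N$ observations.

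**The mixture is close to $P^N$.** An observation is equivalent to $(X,A,\sigma)$, where $\sigma=(2A-1)(2\cdot\mathbf 1\{Y=X\}-1)$ is a sign with conditional mean $\theta_X$. With $\xi'$ an independent copy of $\xi$,
$$
1+\chi^2(\bar Q\,\|\,P^N)
=\mathbb E\Big(1+\frac{\alpha^2\sum_i\xi_i\xi_i'}{m(1-m^{-2})}\Big)^N
\le\exp\Big(\frac{N^2\alpha^4}m\Big)\le e^{256c^2}.
$$
For small $c$ the total variation distance is at most $0.02$. Hence $\bar Q(E)\ge0.8/3-0.02$.

**The relevant signs remain unknown.** Given the data, the $\xi_i$ are independent, with log odds
$$
\ell_i=\sum_{l=1}^N\mathbf 1\{X_l=i\}\log\frac{1+\sigma_l(1/m+\alpha)}{1+\sigma_l(1/m-\alpha)}.
$$
Given $\xi$, the summands are independent and of size $O(\alpha)$. Their means and second moments are $O(\alpha^2/m)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$ as $m\to\infty$,
$$
\max_i|\ell_i|=O\Big(\frac{N\alpha^2}m+\alpha\sqrt{\frac{N\log m}m}+\alpha\log m\Big)=O\big(\alpha m^{3/4}\sqrt{\log m}\big).
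$$
On this event, take any set of $k\le k_0m^{1/3}$ indices. The chi-square divergence of the posterior of their signs from the uniform law is
$$
\prod_i\{1+\tanh^2(\ell_i/2)\}-1\le\exp\big(k\max_i\ell_i^2\big)-1=O(m^{-1/6}\log m).
$$
The bound holds for all such sets simultaneously. On $E$ it therefore applies to the boundary of $\hat S$.

**The reported event is often wrong.** If $k(S)=0$, then $\mu_\theta(S)=0$ and the report is wrong. If $k=k(S)\ge k_0$, equation (7) gives
$$
m^2\mu_\theta(S)\le1+\frac4{\sqrt{k_0}}\sum_i\xi_i\nabla_i\mathbf 1_S.
$$
The report is then wrong whenever the last sum is at most $-\sqrt k/4$.

For uniform signs this has probability at least $1/4$. By symmetry, it suffices to check that a sum of $k$ uniform signs lies in $(-\sqrt k/4,\sqrt k/4)$ with probability at most $1/2$. For $k\le16$, the only possible value in this interval is zero, which has probability at most $1/2$. For $k>16$, the interval contains at most $\sqrt k/4+1$ atoms, each of mass at most $k^{-1/2}$.

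The error probability, averaged over $\xi$, is therefore at least
$$
\big(0.8/3-0.02-o(1)\big)\big(1/4-o(1)\big),
$$
which exceeds $0.06$ for large $m$. This contradicts validity. Hence $N>cm^{5/2}\asymp(n^\star)^{5/4}$. ∎
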